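# The Exact Leading Constant for Approximate Matrix Multiplication over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

A sliding-window sketch for approximate matrix multiplication (AMM) reads pairs of columns of dimensions $d_x$ and $d_y$. At every step it must estimate the product $X_WY_W^T$ of the last $N$ pairs within spectral error $\epsilon\|X_W\|_F\|Y_W\|_F$. For squared column norms in $[1,R]$, the best known sketches store $O(\frac{d_x+d_y}{\epsilon}\log R)$ real numbers, while the known lower bound is $\Omega(\frac{d_x+d_y}{\epsilon}\log R)$ bits.

We determine the number of bits up to a factor $1+o(1)$ when the range of norms is large. For every fixed $\epsilon\in(0,1)$ it is
$$(c+o(1))\,(d_x+d_y)\log_2R,\qquad\text{where}\quad \frac{c^c}{(c+1)^{c+1}}=\epsilon .$$
This holds as $R\to\infty$, provided that $N\ge\frac2\epsilon\ln R$ and that $\log N$ is smaller than both $d_x+d_y$ and $\log R$ by a factor $\mathrm{poly}(\log\log R)$. The upper bound is attained by a deterministic one-pass sketch, FP-COD. The lower bound also covers randomized sketches.

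## 1 Introduction

Cross-covariances and co-occurrence statistics are products $XY^T$ of matrices whose columns arrive over time. When the columns cannot all be kept, one maintains a small sketch from which the product can be approximated. Co-Occurring Directions (COD) [6], which extends Frequent Directions [7], does this deterministically with $O(d/\epsilon)$ real numbers, where $d=d_x+d_y$.

If only the latest $N$ columns matter, the sketch must also account for expiry. Yao et al. [5] combined COD with exponential histograms [8], as Wei et al. [9] had done with Frequent Directions. Building on the snapshot sketch of Yin et al. [4], Xian, Guo, Zhang and Wang [1] reduced the space to $O(\frac d\epsilon\log R)$ real numbers with SO-COD. Yao, Chen and Chen [2] obtained the same bound. Both papers prove an $\Omega(\frac d\epsilon\log R)$-bit lower bound for deterministic sketches. AeroSketch [3] later improved the update time in the same space.

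These bounds agree only if a real number is counted as $O(1)$ bits, and even then they leave the constant open. We introduce FP-COD (Frozen-Path Co-Occurring Directions) and show that its leading term is exactly optimal. The constant $c(\epsilon)$ satisfies
$$c(1/4)=1,\qquad c(4/27)=2,\qquad c(\epsilon)=\frac1{e\epsilon}-\frac12+O(\epsilon).$$

The sketch regards the suffix sums of the stream as a path of matrices and encodes long pieces of this path jointly. The cost of a piece is governed by the volume of an ellipsoid that encloses it. Our main technical step is a sharp bound on this volume. Encoding at the optimal rate uses up the error budget, so most of the data can be encoded in this way only once. The second step is a schedule that respects this restriction and still keeps almost the whole path encoded at all times.

Quantization has recently been used to save space in streaming coresets [10]. Optimal rates are also known for offline matrix multiplication under mean squared error [11]. Our problem differs in requiring worst-case spectral error on every window.

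Table 1 compares the bounds. Our results concern space only: FP-COD searches exponentially large codebooks, and we claim no bound on its update time. Its space bound holds for all parameters, but it has an additive term involving $\log N$. We claim no improvement where that term dominates, as it does for $R=1$.

**Table 1.** Space for AMM over a sliding window. The last two rows assume the regime of Corollary 1.

| Result | Space | Unit |
|---|---|---|
| EH-COD [5] | $O(\frac{d}{\epsilon^2}\log(\epsilon NR))$ | real numbers |
| SO-COD [1], DS-COD [2], AeroSketch [3] | $O(\frac d\epsilon\log R)$ | real numbers |
| Deterministic lower bound [1, 2] | $\Omega(\frac d\epsilon\log R)$ | bits |
| FP-COD (Theorem 2) | $(c(\epsilon)+o(1))\,d\log_2R$ | bits |
| Randomized lower bound (Theorem 3) | $(c(\epsilon)-o(1))\,d\log_2R$ | bits |

## 2 Preliminaries

### 2.1 Notations and Basic Concepts

We write $\log$ for $\log_2$, and $\ln_+x=\max\{0,\ln x\}$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A *contraction* is a matrix of spectral norm at most 1.

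The function $c\mapsto c^c/(c+1)^{c+1}$ decreases from 1 to 0 on $(0,\infty)$. We denote its inverse by $c(\epsilon)$. For $c=c(\epsilon)$,
$$(c+1)\epsilon=(1+1/c)^{-c}\in(1/e,1).\tag{1}$$

We use three standard facts.

**Nets.** For $0<\kappa\le1$, the set of $d_x\times d_y$ matrices of rank at most $r$ and nuclear norm at most $m$ contains a $\kappa m$-net, in nuclear norm, of size at most $(5/\kappa)^{rd}$. To see this, write such a matrix as $FG^T$ with $\|F\|_F,\|G\|_F\le\sqrt m$, and take a net for each factor.

**Parrott's theorem [13].** Let $P,Q$ be orthogonal projectors with $\|(I-P)S\|_2\le\theta$ and $\|S(I-Q)\|_2\le\theta$. Then some matrix $C=PCQ$ satisfies $\|S-C\|_2\le\theta$.

**Horn's inequality [18, Theorem 3.3.14].** If $\varphi$ is continuous and increasing on $[0,\infty)$, $\varphi(0)=0$, and $\varphi(e^x)$ is convex, then $\sum_i\varphi(\sigma_i(AB))\le\sum_i\varphi(\sigma_i(A)\sigma_i(B))$.

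### 2.2 Problem Definition

**Definition 1 (following [1]).** The stream consists of pairs $(x_t,y_t)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ with $\|x_t\|^2,\|y_t\|^2\in[1,R]$. The matrices $X_W,Y_W$ hold the last $N$ pairs. An *$\epsilon$-sketch* returns, at every time $t\ge N$, matrices $A_W,B_W$ with
$$\|X_WY_W^T-A_WB_W^T\|_2\le\epsilon\|X_W\|_F\|Y_W\|_F .$$

The *space* of a sketch is the number of bits it retains between arrivals. Updates and outputs are arbitrary measurable functions. In particular, nets and codebooks that depend only on the parameters are part of the program. Our lower bound additionally allows a free clock, free randomness and any number of output columns.

### 2.3 Co-Occurring Directions

We need only the compression step of COD [6]. Given $\ell$, the map $\mathrm{Shrink}$ subtracts $\sigma_{\ell+1}(A)$ from each singular value of $A$ and clips at zero. The result has rank at most $\ell$, and
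$$\ell\,\|A-\mathrm{Shrink}(A)\|_2\le\|A\|_*-\|\mathrm{Shrink}(A)\|_* .\tag{2}$$

### 2.4 Exponential Histograms

An exponential histogram [8] groups a sequence of *units* into consecutive *buckets*, arranged in rows $0,\dots,H-1$. Row $h$ holds $k$ or $k+1$ buckets of $2^h$ units each, and higher rows are older.

A new unit forms a bucket in row 0. When a row reaches $k+2$ buckets, its two oldest merge and enter the next row; in the top row they are deleted. We start with $k$ buckets of dummy zero units in every row. Row $h$ then receives one bucket every $2^h$ units.

## 3 Our Solution

This section treats a single piece of the stream that is available in full. Fix $0<M_0<M_1<\dots<M_n$. A sequence $(S_1,\dots,S_n)$ of $d_x\times d_y$ matrices is an *admissible path* if, with $S_0=0$,
$$\|S_t-S_{t-1}\|_*\le M_t-M_{t-1}\qquad(1\le t\le n).$$
We want to recover every $S_t$ within spectral error about $\epsilon M_t$.

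### 3.1 An Enclosing Ellipsoid

The constant $c(\epsilon)$ enters through the following inequality.

**Lemma 1.** *Let $T=\begin{pmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{pmatrix}$ be a real contraction with square blocks of equal size. Suppose that the four blocks are block lower triangular for a common partition, that $T_{12}$ is strictly so, and that $T_{11},T_{22}$ are invertible. Then, for every $\epsilon\in(0,1)$,*
$$\sum_i\ln_+\frac{\sigma_i(T_{21})}{\epsilon}\le-c(\epsilon)\ln|\det T_{11}\det T_{22}| .$$

Related sharp estimates are the geometric-mean inequality for the Riesz projection of Brevig, Llinares and Seip [15], and the Schatten norms of triangular truncation computed by Long [16]. Our proof uses an auxiliary analytic function, an idea modelled on Hollenbeck and Verbitsky [14].

By convex duality, Lemma 1 bounds the volume of an ellipsoid that encloses the normalized path.

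**Lemma 2.** *For every admissible path and every $\epsilon\in(0,1)$, there is a matrix $K\succeq I$ with $S_tS_t^T\preceq\epsilon^2M_t^2K$ for all $t$ and*
$$\tfrac12\ln\det K\le c(\epsilon)\ln(M_n/M_0).$$

### 3.2 The Path Code

The encoder selects a subspace of $\mathbb R^{d_x}$ from a fixed list, chosen to lie close to the columns of every $S_t$. Random coding with a Gaussian test channel, as in rate-distortion theory [12], shows that about $\frac{d_x}2\log\det K$ bits identify such a subspace. A second subspace is selected for the rows.

Parrott's theorem combines the two one-sided approximations without adding their errors. It then remains to store small core matrices, whose cost is independent of $d$.

**Theorem 1.** *Let $\epsilon\in(0,1)$, let $k\ge10$ be an integer, and put $\delta=1/k$. There is a set $\mathcal C$ of sequences $(\hat S_1,\dots,\hat S_n)$, with $\operatorname{rank}\hat S_t\le k$ and $\|\hat S_t\|_2\le3M_t$, such that every admissible path has a codeword with $\|S_t-\hat S_t\|_2\le(\epsilon+5\delta)M_t$ for all $t$. Moreover,*
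$$\log|\mathcal C|\le(1+2\delta)\,c(\epsilon)\,d\log\frac{M_n}{M_0}+O(\log d)+(nk)^{O(1)} .$$

## 4 General Unnormalized Model

We now maintain the code in one pass. Given a slack $\eta\in(0,1)$, define $\epsilon_0$ by $c(\epsilon_0)=c(\epsilon)+\eta/2$. For a sufficiently large absolute constant $C_0$, set
$$k=\lceil C_0/(\eta\epsilon^2)\rceil,\qquad \delta=1/k,\qquad \ell=20k^3,\qquad \phi=1/\ell,$$
$$g=\lceil k^6\log\log(4NR)\rceil,\quad b=2^g,\quad \rho=2^{-1/g},\quad L=\lceil\log(4NR)/g\rceil,\quad H=gL+1 .$$

### 4.1 Algorithm Description

**Multi-Layer Sketch Structure.** The pair $(x_t,y_t)$ is split into $q_t=\lceil k\|x_t\|\|y_t\|\rceil$ units. Each unit has value $kx_ty_t^T/q_t$, which has nuclear norm at most 1. The units feed the histogram of Section 2.4. A bucket $I$ with $|I|$ units carries three items:

- Its *age* is the age of its oldest unit, capped at $N+1$. Units of the current pair have age 1, and dummy units have age $N+1$. The bucket is *live* if its age is at most $N$.
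- Its matrix $\Delta_I$ stands for the sum of its units.
- Its *label* $\lambda(I)$ estimates how many times an average unit of $I$ has passed through the code of Theorem 1.

The map $\mathrm{Round}_I$ acts on matrices of rank at most $\ell$ and nuclear norm at most $20k^2|I|$. It sends them to a fixed net of this set, with nuclear error at most $\delta|I|/H$. A net point takes $O(\ell d\log(kH))$ bits.

Rows $0,g,\dots,Lg$ are *separators*. For $0\le j<L$, *layer $j$* consists of the rows strictly between $jg$ and $(j+1)g$. For $0\le j\le L$, *marker $j$* is the oldest unit in row $jg$, and $\alpha_j$ is its capped age. Thus $\alpha_0\le\dots\le\alpha_L$. Put
$$\tau_j=\max\Big\{\tfrac14,\ \max_{j\le i\le L}\rho^{\,i-j}(\alpha_i-\alpha_j)\Big\}.$$

Layer $j$ is *clean* if all its labels are at most $\phi$. It is *settled* if $\alpha_j\ge4\tau_j$. We encode, or *freeze*, a layer only when both conditions hold. The first condition protects the error budget. The second forces a stream to spend exponential time in order to make many layers unclean.

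**Update Algorithm.** Each arrival is processed as follows.

> **Algorithm 1: FP-COD.Update$(x_t,y_t)$**
> 1. Increase every age by one, up to the cap.
> 2. Insert the $q_t$ units one by one. A new bucket $I$ has age 1, label 0 and matrix $\mathrm{Round}_I(kx_ty_t^T/q_t)$.
> 3. Whenever $I'$ and $I''$ merge into $I$, set $\Delta_I=\mathrm{Round}_I(\mathrm{Shrink}(\Delta_{I'}+\Delta_{I''}))$. Give $I$ the larger of the two ages. Its label is the mean of the two labels, rounded up to a multiple of $\phi/(2H)$.
> 4. After the last unit, call Freeze$(j)$ for every clean and settled layer $j$ with $\alpha_{j+1}\le N$.

> **Algorithm 2: Freeze$(j)$**
> 1. List the buckets of layer $j$ as $I_1,\dots,I_n$, newest first.
> 2. Put $S_i=\sum_{s\le i}\Delta_{I_s}$ and $M_i=\delta b^j+(1+2\delta)\sum_{s\le i}|I_s|$.
> 3. Find a codeword $(\hat S_i)$ by Theorem 1, with parameters $\epsilon_0$ and $k$. Put $\hat S_0=0$.
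> 4. For every $i$, set $\Delta_{I_i}=\mathrm{Round}_{I_i}(\hat S_i-\hat S_{i-1})$ and add 1 to $\lambda(I_i)$.

**Storage.** A layer is *compact* if it has been frozen and at most one bucket has entered it since its last freeze. For such a layer we store the index of the codeword, the row counts at the freeze, and the matrix of the entering bucket, if any. Replaying the merges recovers all its current matrices.

All other live matrices are stored as net points. Row counts, ages and labels are stored explicitly. The matrix of a bucket that is not live never affects a live bucket, so it need not be kept. A layer without live buckets needs no codeword either.

**Query Algorithm.** Return a factorization, with at most $\ell$ columns, of
$$\tfrac1k\,\mathrm{Shrink}\Big(\sum_{I\text{ live}}\Delta_I\Big).$$

**Theoretical Analysis.** The first lemma gives the accuracy. The second shows that almost all layers are stored at the optimal rate.

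**Lemma 3.** *All calls to Round and to Theorem 1 receive valid inputs. Every query has spectral error at most $\epsilon\sum_{t\in W}\|x_t\|\|y_t\|\le\epsilon\|X_W\|_F\|Y_W\|_F$.*

**Lemma 4.** *After every update, at most $2L/g+O(g\log 2N)$ layers contain a live bucket and are not compact.*

**Theorem 2.** *For all $\epsilon,\eta\in(0,1)$ and all $N,R,d_x,d_y\ge1$, FP-COD is a deterministic $\epsilon$-sketch whose space is at most*
$$(c(\epsilon)+\eta)\,d\log R+\Big(\frac{2\log\log(4NR)}{\epsilon\eta}\Big)^{O(1)}\big(d+\log(2NR)\big)\log(2N)\quad\text{bits}.$$

## 5 Space Lower Bound

As in [1, 2, 4, 8], the hard stream consists of blocks whose weights decrease geometrically. To obtain the exact constant, we take blocks of rank one and weight ratio $1+1/c(\epsilon)$. We also need a sharp bound on how many rank-one matrices a single answer can approximate, even when that answer has full rank.

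**Lemma 5.** *Let $u,v$ be independent uniform unit vectors in $\mathbb R^{d_x}$ and $\mathbb R^{d_y}$. For every matrix $A$ and every $\theta\in[1/e,1)$,*
$$\Pr\big[\|uv^T-A\|_2\le\theta\big]\le e^7d^4\theta^d .$$

**Theorem 3.** *Let $\epsilon\in(0,1)$, $R\ge2$ and $N\ge\frac2\epsilon\ln R$. Suppose that a randomized sketch meets the bound of Definition 1 with probability at least $1-\xi$, for each fixed stream and time. Then its space is at least*
$$(1-\xi)\,c(\epsilon)\,d\log R-O\Big(\frac{d+\log d\,\log R}{\epsilon}\Big)\quad\text{bits}.$$

Together, Theorems 2 and 3 give our main result.

**Corollary 1.** *There is an absolute constant $C$ with the following property. Fix $\epsilon\in(0,1)$, and let $R\to\infty$ with*
$$N\ge\tfrac2\epsilon\ln R\qquad\text{and}\qquad(\log\log R)^C\log N\le\min\{d,\log R\}.$$
*Then the least space of an $\epsilon$-sketch is $(c(\epsilon)+o(1))(d_x+d_y)\log_2R$ bits. This holds for deterministic sketches, and for randomized sketches with failure probability $o(1)$ per query.*

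## 6 Conclusion

When the range of norms is large, AMM over a sliding window costs $c(\epsilon)$ bits per coordinate for each doubling of $R$. Randomization with vanishing failure probability does not lower this rate.

Two questions remain open. The first is whether the rate can be attained with polynomial update time. The second is the exact space for longer windows, such as $N\ge R$. For deterministic sketches, some dependence on $N$ is unavoidable when $\epsilon\le1/3$. On streams with $x_t=y_t\in\{e_1,e_2\}$, such a sketch is an approximate counter and needs $\Omega(\log N)$ bits [19].

## A Proofs

### A.1 Proof of Lemma 1

For integers $a,q\ge1$, let $J(x)=P_q^{(a,0)}(1-2x)$ be the Jacobi polynomial of degree $q$ for the weight $x^a$ on $[0,1]$. On this interval it satisfies [17, Theorems 7.32.1 and 7.2]
$$|J(x)|\le J(0)=\binom{q+a}{q},\qquad x^{a/2}|J(x)|\le|J(1)|=1.\tag{3}$$
Factor $J(x)/J(0)=\prod_{j=1}^q(1-\omega_jx)$.

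Let $r$ be the number of singular values of $T_{21}$ above $\epsilon$. Let the columns of $U$ and $V$ be the corresponding left and right singular vectors. For a complex matrix $Z$ partitioned like $T$, define the polynomial
$$F(Z)=\det(U^TZ_{21}V)^a\prod_{j=1}^q\det\begin{pmatrix}Z_{11}&(1-\omega_j)Z_{12}\\Z_{21}&Z_{22}\end{pmatrix}.$$

**Unitary matrices.** Suppose that $Z$ is unitary, and let $s_i=\sigma_i(Z_{21})$. By the CS decomposition, block diagonal unitary factors on both sides reduce $Z$ to a direct sum of plane rotations with sines $s_i$. The $j$th determinant in the product therefore has modulus $\prod_i|1-\omega_js_i^2|$. By (3),
$$|F(Z)|\le\prod_{i\le r}s_i^a\ \prod_i\frac{|J(s_i^2)|}{J(0)}\le\binom{q+a}{q}^{-r}.$$

**The matrix $T$.** Write $T=U_0\operatorname{diag}(z)V_0$, with $U_0,V_0$ orthogonal and $|z_i|\le1$. As a polynomial in $z$, the function $F$ attains its maximum modulus over the polydisc at a point where every $|z_i|=1$. Such a point gives a unitary matrix. Hence the same bound holds for $F(T)$.

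The matrix $T_{21}T_{11}^{-1}T_{12}$ is strictly block lower triangular. By the Schur complement formula, each of the $q$ determinants in $F(T)$ equals $\det T_{11}\det T_{22}$. Thus
$$|\det T_{11}\det T_{22}|^{q/a}\prod_{i\le r}\sigma_i(T_{21})\le\binom{q+a}{q}^{-r/a}.$$
Let $a\to\infty$ with $q/a\to c(\epsilon)$. By Stirling's formula, the right side tends to $\epsilon^r$. Taking logarithms proves the lemma. ∎

### A.2 Proof of Lemma 2

Write $c=c(\epsilon)$.

**Duality.** Minimize $-\ln\det\Sigma$ over $0\prec\Sigma\preceq I$, subject to $S_t^T\Sigma S_t/(\epsilon M_t)^2\preceq I$ for all $t$. The minimum is attained, and for a minimizer the matrix $K=\Sigma^{-1}$ has the required containment properties. A small multiple of $I$ is strictly feasible, so strong duality holds.

Take arbitrary multipliers $A_tA_t^T$, with $A_t\in\mathbb R^{d_y\times d_y}$. Put
$$\mu_t=\|A_t\|_F^2,\qquad\mu=\sum_t\mu_t,\qquad E=[\,S_1A_1/M_1,\ \dots,\ S_nA_n/M_n\,].$$
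Let $f(x)=\min_{0<s\le1}(sx-\ln s)$, which equals $x$ for $x\le1$ and $1+\ln x$ for $x>1$. Choosing $\Sigma$ to commute with $EE^T$ shows that the dual function is at most $\sum_if(\sigma_i(E)^2/\epsilon^2)-\mu$. It therefore suffices to prove
$$\sum_if\big(\sigma_i(E)^2/\epsilon^2\big)\le\mu+2c\ln(M_n/M_0).\tag{4}$$

**A factorization.** Using the SVD, write $S_t-S_{t-1}=F_tG_t^T$, with $G_t\in\mathbb R^{d_y\times d_y}$ and $\|F_t\|_F^2,\|G_t\|_F^2\le M_t-M_{t-1}$. Define
$$\Phi_{n+1}=c/M_n,\qquad\Phi_t=\Phi_{t+1}+\mu_t/M_t.$$
Then $E=FZ^T$, where $F=[\sqrt{\Phi_1}F_1,\dots,\sqrt{\Phi_n}F_n]$ and $Z$ is block lower triangular with
$$Z_{ts}=\frac{A_t^TG_s}{M_t\sqrt{\Phi_s}}\qquad(s\le t).$$
Summation by parts gives
$$\|F\|_F^2\le\sum_t\Phi_t(M_t-M_{t-1})=\mu+c-\Phi_1M_0.\tag{5}$$

**Embedding $Z$ in a contraction.** For $0<\gamma\le1$ and a square matrix $B$ with $\|B\|_F^2\le1-\gamma^2$, define
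$$\mathcal G(B,\gamma)=\begin{pmatrix}(I-B^TB)^{1/2}&-B^T\\B&(I-BB^T)^{1/2}\end{pmatrix}\begin{pmatrix}I&0\\0&\gamma(I-BB^T)^{-1/2}\end{pmatrix}.$$
The first factor is the standard orthogonal dilation of $B$, and the second is a contraction. So $\mathcal G(B,\gamma)$ is a contraction. Its lower blocks are $B$ and $\gamma I$. Its upper left block has determinant at least $(1-\|B\|_F^2)^{1/2}\ge\gamma$.

Take $2n+1$ copies of $\mathbb R^{d_y}$, named $\mathcal P_1,\dots,\mathcal P_n$, $\mathcal P'_1,\dots,\mathcal P'_n$ and $\mathcal H$. On their direct sum, apply the following two maps for $t=1,\dots,n$ in order:

1. $\mathcal G\big(G_t/\sqrt{M_t},\ \sqrt{M_{t-1}/M_t}\big)$ on $\mathcal P_t\oplus\mathcal H$;
2. the transpose of $\mathcal G\big(A_t/\sqrt{M_t\Phi_t},\ \sqrt{\Phi_{t+1}/\Phi_t}\big)$ on $\mathcal P'_t\oplus\mathcal H$.

Each map is the identity on the other copies. Deleting the rows and columns of $\mathcal H$ from the composition leaves a contraction $T$ on $(\bigoplus_t\mathcal P_t)\oplus(\bigoplus_t\mathcal P'_t)$.

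Every copy other than $\mathcal H$ is acted on once, and it influences only itself and the copies acted on later. Hence $T$ has the triangular structure required in Lemma 1. Its block from $\mathcal P_s$ to $\mathcal P'_t$, for $s\le t$, is
$$\frac{A_t^T}{\sqrt{M_t\Phi_t}}\cdot\sqrt{\frac{M_s}{M_t}}\sqrt{\frac{\Phi_t}{\Phi_s}}\cdot\frac{G_s}{\sqrt{M_s}}=Z_{ts}.$$
Thus $T_{21}=Z$. Multiplying the determinants of the diagonal blocks gives $\det T_{11}\ge\sqrt{M_0/M_n}$ and $\det T_{22}\ge\sqrt{\Phi_{n+1}/\Phi_1}$. With $u=\Phi_1M_0/c$, Lemma 1 yields
$$2\sum_i\ln_+\frac{\sigma_i(Z)}\epsilon\le c\ln\frac{M_n\Phi_1}{M_0\Phi_{n+1}}=2c\ln\frac{M_n}{M_0}+c\ln u.\tag{6}$$

**Combining the bounds.** Taking $s=\min\{1,\epsilon^2/z^2\}$ in the definition of $f$ gives $f(a^2z^2/\epsilon^2)\le a^2+2\ln_+(z/\epsilon)$. The function $f(e^x)$ is increasing and convex, so Horn's inequality applies to $E=FZ^T$. By (5) and (6), the left side of (4) is at most
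$$\mu+2c\ln(M_n/M_0)+c(1-u+\ln u).$$
The last term is nonpositive, which proves (4). ∎

### A.3 Proof of Theorem 1

**A finite family of paths.** Truncate the $t$th increment to rank $k$, and then move it to a net with $\kappa=\delta$. Each operation has spectral error at most $\delta(M_t-M_{t-1})$. So, at a cost of $2\delta M_t$ in $S_t$, we may assume that the path lies in a fixed family $\mathcal N$ of admissible paths with $\ln|\mathcal N|\le nkd\ln(5k)$. The columns of such a path span at most $r=nk$ dimensions.

**Lists of subspaces.** Call a subspace of $\mathbb R^{d_x}$ with projector $P$ *good* for a path if
$$\|(I-P)S_t\|_2\le(1+\delta)\epsilon M_t\quad\text{for all }t.$$
We construct a list that contains a good subspace for every path in $\mathcal N$. If $d_x<r^2k^3$, the list consists of the whole space.

Otherwise, fix a path and apply Lemma 2 inside an $r$-dimensional subspace that contains its columns. Let $u_1,\dots,u_r$ be orthonormal eigenvectors of $K$, with eigenvalues $1/a_i\ge1$. Put $\Lambda=c(\epsilon)\ln(M_n/M_0)$.

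Consider two laws for vectors $z_1,\dots,z_r$. Under $\mathbb P$, they are independent $N(0,I/d_x)$. Under $\mathbb Q$,
$$z_i=\sqrt{1-a_i}\,u_i+\sqrt{a_i}\,\zeta_i,$$
where the $\zeta_i$ are independent $N(0,I/d_x)$. The relative entropy is
$$D(\mathbb Q\,\|\,\mathbb P)=\frac{d_x}2\sum_i\ln\frac1{a_i}\le d_x\Lambda.$$

Work under $\mathbb Q$, and let $P$ project onto the span of the $z_i$. Let $F$ have columns
$$f_i=\frac{u_i-\sqrt{1-a_i}\,z_i}{\sqrt{a_i}}=\sqrt{a_i}\,u_i-\sqrt{1-a_i}\,\zeta_i.$$
Then $(I-P)K^{1/2}u_i=(I-P)f_i$. Since $S_t$ equals $\epsilon M_tK^{1/2}$ times a contraction, the span is good whenever $\|F\|_2\le1+\delta$.

We have $\mathbb E F^TF=I$, and each entry of $F^TF$ has variance at most $2/d_x$. By Markov's inequality, $\|F^TF-I\|_F>2\delta$ has probability at most $r^2/(2d_x\delta^2)\le\delta$. So the span is good with $\mathbb Q$-probability at least $1-\delta$.

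Let $p$ be the $\mathbb P$-probability that the span is good. The data processing inequality gives $d_x\Lambda\ge(1-\delta)\ln(1/p)-\ln2$. Hence
$$p\ge p_0:=\exp\big(-(1+2\delta)(d_x\Lambda+1)\big).$$
Draw $\lceil(1+\ln|\mathcal N|)/p_0\rceil$ spans independently from $\mathbb P$. By a union bound, some outcome contains a good subspace for every path in $\mathcal N$. Fix that list. Construct a list in $\mathbb R^{d_y}$ for the transposed paths in the same way.

**The cores.** Let $U,V$ be good subspaces from the two lists. Let $S'_t$ be the rank-$k$ truncation of $S_t$, so that $\|S_t-S'_t\|_2\le\delta M_t$. Truncation is multiplication by a projector on either side, so it preserves both one-sided bounds.

Those bounds remain true if we replace $U$ by the projection onto $U$ of the column space of $S'_t$, and likewise for $V$. Parrott's theorem then gives a matrix $C_t$ of rank at most $k$, with columns in $U$ and rows in $V$, such that
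$$\|S'_t-C_t\|_2\le(1+\delta)\epsilon M_t.$$
In particular, $\|C_t\|_2\le3M_t$.

Both $U$ and $V$ have dimension at most $r^2k^3$. The matrices of rank at most $k$ and norm at most $3M_t$ that are supported on them have a spectral $\delta M_t$-net of size at most $(7k)^{r^4k^6}$. Let $\hat S_t$ be a nearest net point to $C_t$.

The errors add up to at most $(\epsilon+5\delta)M_t$. A codeword is specified by two list indices and $n$ net indices, which gives the stated size. ∎

### A.4 Proof of Lemma 3

For a set $I$ of units, let $\nu(I)$ be the number of pairs consisting of a unit of $I$ and a freeze that involved it. We claim that every bucket $I$ in row $h$ satisfies
$$\frac{\nu(I)}{|I|}\le\lambda(I)\le\min\Big\{1+\phi,\ \frac{\nu(I)}{|I|}+\frac{h\phi}{2H}\Big\},\tag{7}$$
$$\|\Delta_I\|_*\le\Big(1+\frac{(h+1)\delta}H\Big)|I|+19k^2\nu(I).\tag{8}$$

Inequality (7) follows by induction. Only labels of at most $\phi$ are incremented, and $1+\phi$ lies on the rounding grid.

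Insertions and merges preserve (8). By (7), its right side is at most $20k^2|I|$, so their calls to Round are valid. In a clean layer the right side is at most $(1+2\delta)|I|$, so the path in Algorithm 2 is admissible. For that path,
$$M_i\le(1+3\delta)\sum_{s\le i}|I_s|\le(1+3\delta)\cdot2(k+1)|I_i|\le3k|I_i|.$$
Thus $\hat S_i-\hat S_{i-1}$ has rank at most $2k$ and nuclear norm at most $18k^2|I_i|$. Its rounding is valid, and (8) holds after the freeze.

Now fix a query time. Let the window contain $m$ units, so that $m\le(k+1)\sum_{t\in W}\|x_t\|\|y_t\|$. The histogram covers more than $(k+1)NR\ge m$ units, so some bucket is not live. Let $\mathcal U$ be the union of the live buckets. Since buckets only merge, every earlier bucket was either contained in $\mathcal U$ or disjoint from it. By (7), $\nu(\mathcal U)\le(1+\phi)m$.

There are four sources of error.

1. **Omitted units.** Window units outside $\mathcal U$ lie in the newest bucket that is not live, say in row $h$. There are at most $2^h-1$ of them. The lower rows are live and hold at least $k(2^h-1)$ units. The error is therefore at most $\delta m$.

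2. **Rounding.** Each unit takes part in at most $H$ insertions and merges. The total nuclear error is at most $\delta m+\delta\nu(\mathcal U)\le3\delta m$.

3. **Freezing.** A frozen layer that meets $\mathcal U$ does so in its newest buckets $I_1,\dots,I_i$. Encoding changes their sum by at most $(\epsilon_0+5\delta)(1+3\delta)\sum_{s\le i}|I_s|$. Summed over all freezes, this is at most $(\epsilon_0+5\delta)(1+3\delta)\nu(\mathcal U)$.

4. **Shrinking.** Consider the sum of the nuclear norms of the buckets inside $\mathcal U$. Over the whole history, its increases total at most $m+3\delta m+18k^2\nu(\mathcal U)\le20k^2m$. By (2), all shrinks together, including the one in the query, cause error at most $20k^2m/\ell=\delta m$.

After division by $k$, the total error is at most $(\epsilon_0+O(\delta))\sum_{t\in W}\|x_t\|\|y_t\|$.

The logarithmic derivative of $c^c/(c+1)^{c+1}$ is $-\ln(1+1/c)\le-1/(c+1)$. By (1), $c(\epsilon_0)+1\le3/(2\epsilon)$. Hence $\ln(\epsilon/\epsilon_0)\ge\eta\epsilon/3$, and so $\epsilon-\epsilon_0\ge\eta\epsilon^2/4$. For large $C_0$ this absorbs the $O(\delta)$ term. The last inequality of the lemma is Cauchy–Schwarz. ∎

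### A.5 Proof of Lemma 4

Fix the end of step $t$. A layer with $\alpha_j>N$ has no live bucket. We set aside layer 0 and the at most one layer with $\alpha_j\le N<\alpha_{j+1}$. Every other layer to be counted has $j\ge1$ and $\alpha_{j+1}\le N$. It was not frozen in this step, so it is unsettled or unclean.

**Unsettled layers.** If layer $j$ is unsettled, then some $i>j$ satisfies
$$\alpha_i/\alpha_j>1+\tfrac14\,2^{(i-j)/g}\ge2^{(i-j)/(5g)}.$$
Here we used $1+y/4\ge\frac45+\frac y5\ge y^{1/5}$. Take the smallest unsettled $j$, cover the indices $[j,i)$, and repeat from $i$. The resulting intervals are disjoint, and the ages are nondecreasing within $[1,N+1]$. So at most $5g\log(N+1)$ layers are unsettled.

**Waiting intervals.** Consider a freeze of layer $j'$ at step $t'$, and mark the quantities at that moment with primes. Its *waiting interval* consists of the $\alpha'_{j'}$ steps from the arrival of marker $j'$ through $t'$.

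Each step lies in at most two waiting intervals of a given layer. Indeed, after a freeze the layer stays unclean until at least $k$ new buckets have entered its lowest row. Consecutive freezes are therefore at least $2(k-1)b^{j'}$ units apart. The marker is among the newest $2(k+1)b^{j'}\le4(k-1)b^{j'}$ units. So each waiting interval begins after the step of the second preceding freeze.

**Unclean layers.** Let layer $j$ be unclean and not compact, with $j\ge1$ and $\alpha_{j+1}\le N$. Put $D=\alpha_{j+1}-\alpha_{j-1}$. We show that
$$D\ge4\rho^2\tau_{j+1}.\tag{9}$$

By (7), the layer has a bucket $I$ with $\nu(I)>\phi|I|/2\ge\phi b^j$. Consider any freeze that involved a unit of $I$. It was a freeze of some layer $j'\le j$, at some step $t'$.

At least $2b^j$ units have arrived since that freeze:

- If $j'=j$, then two buckets have since entered the layer, because it is not compact.
- If $j'<j$, then the unit was among the newest $(k+1)(b^j-1)$ units at step $t'$. It now has at least $k(2b^j-1)$ newer units.

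The present marker $j-1$ is among the newest $2(k+1)b^{j-1}\le2b^j$ units, so it arrived after step $t'$. On the other side, marker $j'$ at step $t'$ was newer than the unit in question, which is newer than the present marker $j+1$. The waiting interval therefore lies within the $D$ steps
$$t-\alpha_{j+1}+1,\ \dots,\ t-\alpha_{j-1}.$$
In particular, $\alpha'_{j'}\le\alpha_{j+1}-(t-t')$.

Markers only move to newer units, so $\alpha'_i\ge\alpha_i-(t-t')$ for every $i$; capping the ages preserves this inequality. It follows that $\alpha'_i-\alpha'_{j'}\ge\alpha_i-\alpha_{j+1}$ for all $i\ge j+1$. Layer $j'$ was settled when it was frozen, so its waiting interval has length
$$\alpha'_{j'}\ge4\tau'_{j'}\ge4\rho^{\,j+1-j'}\tau_{j+1}.$$

Suppose that (9) fails. Then this length exceeds $\rho^{\,j-1-j'}D$, which is impossible for $j'\ge j-1$. For $j'\le j-2$, the overlap bound allows at most $2\rho^{-(j-1-j')}\le2^{j-j'}$ such freezes. Each involves at most $(k+1)b^{j'+1}$ units. Therefore
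$$\nu(I)\le(k+1)\sum_{j'\le j-2}2^{j-j'}b^{j'+1}\le8(k+1)b^{j-1}\le\phi b^j.$$
This contradiction proves (9).

For every $1\le j<L$, the definition of $\tau$ gives $\tau_{j-1}\ge\rho^2\tau_{j+1}$. When (9) holds, we have the stronger bound
$$\tau_{j-1}\ge\rho^2D\ge4\rho^4\tau_{j+1}\ge2\rho^2\tau_{j+1}.$$
Suppose that (9) holds for $s$ indices. Multiplying over $j$ and using $\frac14\le\tau_j\le N$ gives $2^s\rho^{2L}\le16N^2$. Hence $s\le2L/g+2\log(4N)$. Adding the counts proves the lemma. ∎

### A.6 Proof of Theorem 2

Lemma 3 gives correctness. The stored bits fall into three groups.

**Codewords.** A freeze has $n\le(k+1)g$ and $M_n/M_0\le2k^2b$. Thus $\log(M_n/M_0)\le(1+\delta)g$. By Theorem 1 and (1), each of the at most $L$ codewords takes
$$\big(c(\epsilon_0)+O(\delta/\epsilon)\big)dg+g^{O(1)}\quad\text{bits}.$$

**Net points.** One row of net points takes $O(k^4d\log(kH))=O(\delta gd)$ bits, because $H\le\log(4NR)+g+1$. By Lemma 4, the separators, the entering buckets and the layers that are not compact amount to $O(L+g^2\log2N)$ such rows.

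**Other data.** Row counts, ages, labels and the status of each layer take $O(kH\log(kHN))$ bits.

We have $gL\le\log R+\log(4N)+g$. The total is therefore at most
$$\big(c(\epsilon)+\eta/2+O(\delta/\epsilon)\big)d\log R+g^{O(1)}\big(d+\log(2NR)\big)\log(2N).$$
For large $C_0$, the term $O(\delta/\epsilon)$ is at most $\eta/2$. ∎

### A.7 Proof of Lemma 5

By rotation invariance, we may take $A$ to be diagonal with nonincreasing nonnegative entries. If the event is nonempty, then $\sigma_2(A)\le\theta$.

Delete the first two coordinates on each side, or the only coordinate if that side has dimension one. Denote what remains of $u$, $v$ and $A$ by $u'$, $v'$ and $\theta B$. Then $B$ is a contraction. The vectors $u',v'$ are independent and uniform in unit balls whose total dimension $d'$ lies in $[d-4,d]$.

**An ellipsoidal constraint.** Suppose that $\|uv^T-A\|_2\le\theta$. For a vector $a$ on the remaining coordinates of $\mathbb R^{d_x}$, write
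$$x=\langle a,u'\rangle,\qquad y=\theta\langle a,Bv'\rangle,\qquad Q=\theta^2\big(\|a\|^2-\|B^Ta\|^2\big).$$
The inequality $\|(uv^T-A)^Ta\|\le\theta\|a\|$ reads $(x-y)^2\le y^2+Q$. So the linear functional $x-y$ factors, with norm at most 1, through the map $a\mapsto(y,\ \theta(I-BB^T)^{1/2}a)$. Consequently there is $s\in[-1,1]$, independent of $a$, with
$$|x-(1+s)y|\le\sqrt{(1-s^2)Q}.$$

Put
$$\mu=\frac{1-\theta^2}{1-\theta^2+\theta^2s^2},\qquad\beta=\mu(1+s)\theta.$$
Then $\mu(1-s^2)+(1-\mu)/\theta^2=1$. We also have $\beta^2\le\mu\le1$, because
$$1-\theta^2+\theta^2s^2-\theta^2(1-\theta^2)(1+s)^2=(1-\theta^2-\theta^2s)^2\ge0.$$
Using $|x|\le\|a\|$ and Cauchy–Schwarz, we obtain
$$\begin{aligned}|\langle a,u'-\beta Bv'\rangle|&\le\mu\sqrt{(1-s^2)Q}+(1-\mu)\|a\|\\&\le\sqrt{\mu Q+(1-\mu)\theta^2\|a\|^2}\\&\le\theta\sqrt{\|a\|^2-\beta^2\|B^Ta\|^2}.\end{aligned}$$

Round $\beta$ down to $\beta_1\in\{0,d^{-2},\dots,1-d^{-2}\}$. This changes the left side by at most $d^{-2}\|a\|$, while $\|a\|^2-\beta_1^2\|B^Ta\|^2\ge d^{-2}\|a\|^2$. Hence
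$$\big\|(I-\beta_1^2BB^T)^{-1/2}(u'-\beta_1Bv')\big\|\le\theta+1/d.$$
By symmetry, some grid point $\beta_2$ satisfies
$$\big\|(I-\beta_2^2B^TB)^{-1/2}(v'-\beta_2B^Tu')\big\|\le\theta+1/d.$$

**Volume.** Fix $\beta_1,\beta_2$, and let $s_i=\sigma_i(B)$. The linear map that sends $(u',v')$ to the two vectors just displayed has determinant
$$\prod_i\frac{1-\beta_1\beta_2s_i^2}{\sqrt{(1-\beta_1^2s_i^2)(1-\beta_2^2s_i^2)}}\ge1.$$
So both constraints hold with probability at most
$$(\theta+1/d)^{d'}\le\theta^{d-4}(1+e/d)^d\le e^7\theta^d.$$
A union bound over the $d^4$ pairs of grid points finishes the proof. ∎

### A.8 Proof of Theorem 3

Put $c=c(\epsilon)$ and $\theta=(c+1)\epsilon$. Define
$$n=\Big\lfloor\frac{\ln(R/2)}{\ln(1+1/c)}\Big\rfloor,\qquad M_i=N(1+1/c)^i,\qquad w_i=M_i-M_{i-1}=\frac{M_i}{c+1}.$$
By (1), $n\le(c+1)\ln R\le N/2$ and $w_i\ge N/c\ge1$.

**The stream.** Draw independent uniform unit vectors $u_i\in\mathbb R^{d_x}$ and $v_i\in\mathbb R^{d_y}$ for $1\le i\le n$. Block $i$ consists of $r_i=\lceil w_i/R\rceil$ copies of the pair $\sqrt{w_i/r_i}\,(u_i,v_i)$. Their squared norms lie in $[1,R]$. The stream presents blocks $n,n-1,\dots,1$, followed by copies of $(e_1,e_1)$. The blocks occupy at most $n+M_n/R\le N$ steps.

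Query $i$ is made when the window starts at the first pair of block $i$. All blocks have arrived by then, and
$$X_WY_W^T=\sum_{s\le i}w_su_sv_s^T+N_ie_1e_1^T,\qquad\|X_W\|_F\|Y_W\|_F\le M_i,$$
for a fixed number $N_i<N$.

**Counting states.** Suppose that the sketch uses $S$ bits. Fix its random string and a value of its state after block 1. These determine all $n$ answers. If answer $i$ is accurate, then
$$\|u_iv_i^T-A\|_2\le\epsilon M_i/w_i=\theta,$$
for a matrix $A$ determined by that answer and by $(u_s,v_s)_{s<i}$. By Lemma 5, this has conditional probability at most $\pi=e^7d^4\theta^d$.

Let $\mathcal J$ be the set of queries that the sketch answers accurately. A union bound over the states gives $\Pr[\mathcal J=J]\le2^S\pi^{|J|}$ for every $J\subseteq\{1,\dots,n\}$. Hence $\mathbb E\,\pi^{-|\mathcal J|}\le2^{S+n}$. Since $\mathbb E|\mathcal J|\ge(1-\xi)n$, Jensen's inequality gives
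$$S\ge(1-\xi)\,n\log(1/\pi)-n.$$
This bound is trivial when $\pi\ge1$.

Finally, (1) gives
$$n\log(1/\theta)=nc\log(1+1/c)\ge c\log(R/2)-\log e.$$
The theorem follows from $c\le1/\epsilon$ and $n\le\epsilon^{-1}\ln R$. ∎

### A.9 Proof of Corollary 1

Choose $C$ larger than the absolute exponent in Theorem 2. The hypotheses give $\log(NR)=O(\log R)$ and
$$(d+\log R)\log N\le\frac{2d\log R}{(\log\log R)^C}.$$
So, for each fixed $\eta$, the second term of Theorem 2 is $o(d\log R)$. Since $\eta$ is arbitrary, the upper bound follows.

The hypotheses also force $d\to\infty$. The error term in Theorem 3 is therefore $o(d\log R)$, which gives the matching lower bound. ∎
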